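\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bM}{\boldsymbol{M}}

\begin{document}

\title{A Short Convergence Proof for Differentially Private Federated Learning with Gradient Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random gradient sparsification lowers the cost of federated learning (FL) with differential privacy (DP). Wei \emph{et al.} built their DP-SparFL scheme on a non-convex convergence bound stated for $\eta L\tau<1$, where $\eta$ is the learning rate, $L$ the smoothness constant and $\tau$ the number of local steps. In this paper, we give a one-page proof of this bound, with two corrections that we show to be necessary. First, a convex majorant of the loss reduces a communication round to a single client. Then, one inequality controls that client for every fixed mask, and the mask is averaged only at the end. The proof covers the whole range $\eta L\tau\leq1$ and divides the sparsification error by three. It gives the original leading constant $2$ for $\eta L\tau\leq 2/3$ and the constant $4$ beyond. The bound exactly as printed is false: the constant $2$ can fail at $\eta L\tau=3/4$, and the DP term has a factor $\tau$ where the original derivation yields $L$.
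\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), clients take several gradient steps on their own data, and a server averages the resulting models. Under bandwidth and privacy constraints, a client may also restrict its steps to a random set of coordinates and add noise for differential privacy (DP). A convergence proof must then account for data divergence, local drift, sparsification and noise together.

Local drift has been studied extensively. The work in~\cite{Zhou} treated clients with a common loss, and absorbed the drift into the descent term under a quadratic condition on the learning rate. The work in~\cite{Yu} gave a short proof for different losses, which measures gradients at all averaged local iterates and pays an additive drift error proportional to the squared gradient bound. Recently, the work in~\cite{Wang} removed the bounded divergence assumption under uniform client sampling, through a chain of lemmas that requires $\eta L\tau\leq1/8$.

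Masked updates have been analyzed as well. The work in~\cite{Mohtashami} measured the progress of a single learner by its masked gradients. The work in~\cite{Hu} combined sparsification, DP and an adaptive server, again with $\eta L\tau\leq 1/8$. The work in~\cite{Deng} masked the model itself and proved stationarity for a masked objective. Closest to this paper, Wei \emph{et al.}~\cite{Wei} proposed differentially private FL with gradient sparsification (DP-SparFL), and derived a scheduling policy from their main result, the convergence bound~\cite[Theorem~1]{Wei}. Their proof, the only one of this bound known to us, carries all four effects through nested sums over clients and steps, and relies on a separate calculation of mask moments.

We show that these effects can be handled one at a time. Our contributions are the following.
\begin{itemize}
\item[$\bullet$] We prove the corrected bound for all $\eta L\tau\leq 1$, with no auxiliary lemma, no nested drift sums and no sparsification error to track during local training.
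\item[$\bullet$] We show by one-dimensional examples that the printed bound is false for two independent reasons. Thus, neither correction can be avoided by a better proof.
\end{itemize}

The ingredients are standard. Expanding a square and absorbing the drift follows~\cite{Zhou,Wei}. The use of masked gradients comes from coordinate descent~\cite{Nesterov} and~\cite{Mohtashami}, descent of the global loss along one client's path appears in~\cite{Hou}, and majorants are the basis of majorization-minimization~\cite{Mairal}. What we add is their arrangement and the majorant used for large learning rates, which we have not seen applied to model averaging.

Section~\ref{sec:pre} recalls two facts on smooth functions, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:conv} states the bound, Section~\ref{sec:counter} presents the counterexamples, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

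\section{Preliminaries}\label{sec:pre}
Let $F$ be $L$-smooth, i.e., let $\nabla F$ be $L$-Lipschitz. Its quadratic model at a point $\bw$ is
\begin{equation}\label{eq:Q}
Q(\bx)=F(\bw)+\langle\nabla F(\bw),\bx-\bw\rangle+\tfrac{L}{2}\Vert\bx-\bw\Vert^2 .
\end{equation}
First, $F\leq Q$, by integrating $\nabla F$ along the segment from $\bw$ to $\bx$. Second, both $Q$ and $Q+F$ are convex. Indeed, the gradient of $Q+F$ is monotone, since $L\Vert\bx-\by\Vert^2+\langle\nabla F(\bx)-\nabla F(\by),\bx-\by\rangle\geq0$.

\section{System Model}\label{sec:model}
We study the recursion analyzed in~\cite[Appendix~B]{Wei}. The global loss $F=\sum_ip_iF_i$ is a convex combination of finitely many local losses, and the initial model $\bw^0$ is fixed. Round $t=0,\ldots,T-1$ has four steps.
\begin{itemize}
\item[$1)$] \textbf{Scheduling.} The server chooses a client set $\mathcal S^t$, weights $p_i^t\geq0$ with $\sum_{i\in\mathcal S^t}p_i^t=1$, and retention rates $s_i^t\in[0,1]$. These may depend arbitrarily on the past and on the channels.
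\item[$2)$] \textbf{Masking.} Client $i\in\mathcal S^t$ draws a diagonal $0$-$1$ matrix $\bM_i^t$. Given the past and the schedule, each diagonal entry equals $1$ with probability $s_i^t$.
\item[$3)$] \textbf{Local training.} Starting from $\bw_i^{t,0}=\bw^t$, the client computes
\begin{equation}\label{eq:local}
\bw_i^{t,\ell+1}=\bw_i^{t,\ell}-\eta\bM_i^t\big(\nabla F_i(\bw_i^{t,\ell})+\bn_i^{t,\ell}\big),\qquad 0\leq\ell<\tau .
\end{equation}
Given everything drawn before it, the noise $\bn_i^{t,\ell}$ has mean zero and expected squared norm at most $\Theta$.
\item[$4)$] \textbf{Aggregation.} The server sets $\bw^{t+1}=\sum_{i\in\mathcal S^t}p_i^t\bw_i^{t,\tau}$.
\end{itemize}

\section{Convergence Analysis}\label{sec:conv}
In this section, we state the assumptions of~\cite{Wei} and our bound, and then compare it with the printed one.

\subsection{The Convergence Bound}
\begin{assumption}\label{ass}
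For every client $i$ and every $\bw$:
\begin{enumerate}
\item[\emph{1)}] $F_i$ is $L$-smooth;
\item[\emph{2)}] $\Vert\nabla F_i(\bw)\Vert^2\leq G^2$;
\item[\emph{3)}] $\Vert\nabla F_i(\bw)-\nabla F(\bw)\Vert^2\leq\varepsilon_i$.
\end{enumerate}
\end{assumption}
The mean-square form of 2) in~\cite{Wei} implies this one by Jensen's inequality. We denote the average divergence and the average discarded fraction by
\begin{equation}
\varepsilon=\frac1T\sum_{t=0}^{T-1}\E\sum_{i\in\mathcal S^t}p_i^t\varepsilon_i,\qquad
r=\frac1T\sum_{t=0}^{T-1}\E\sum_{i\in\mathcal S^t}p_i^t(1-s_i^t).
\end{equation}
The first quantity is the mean $\E_i[\varepsilon_i]$ of~\cite{Wei}, in the sense used in the last step of the proof there.

\begin{theorem}\label{thm}
Suppose that \textbf{Assumption~\ref{ass}} holds and that $\rho\triangleq\eta L\tau\leq1$. Put $c=2$ if $\rho\leq2/3$ or $\tau=1$, and $c=4$ otherwise. Then
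\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla F(\bw^t)\Vert^2\leq
\frac{c\,\big(F(\bw^0)-\E F(\bw^T)\big)}{\eta\tau T}
+\underbrace{3\varepsilon}_{\text{divergence}}
+\underbrace{G^2r}_{\text{sparsification}}
+\underbrace{\rho(1+3\rho)\Theta}_{\text{DP}} .
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

The proof yields two further facts.
\begin{itemize}
\item[$\bullet$] If all $s_i^t\geq s^{\text{th}}>0$, as the scheduler of~\cite{Wei} enforces, then $G^2r$ can be deleted at the price of dividing the right-hand side by $s^{\text{th}}$. This follows from~\eqref{eq:round}. Hence, sparsification creates no error floor of its own.
\item[$\bullet$] The gradient in~\eqref{eq:local} may be replaced by a mini-batch or clipped estimate drawn before the noise, provided that its conditional mean squared distance from $\nabla F(\bw_i^{t,\ell})$ is at most $\varepsilon_i$. That distance then takes the place of $\sqrt{\varepsilon_i}$ in~\eqref{eq:key}.
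\end{itemize}

\subsection{Comparison with the Printed Bound}
With its random terms read in expectation, \cite[Theorem~1]{Wei} asserts for all $\rho<1$ that
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla F(\bw^t)\Vert^2\leq
\frac{2\big(F(\bw^0)-\E F(\bw^T)\big)}{\eta\tau T}+3\varepsilon+3G^2r+\eta\tau^2(1+3\rho)\Theta .
\end{equation}
This differs from~\eqref{eq:main} in three places.
\begin{itemize}
\item[$\bullet$] \textbf{DP term.} The last step in~\cite[Appendix~B]{Wei} divides $\eta^2L\tau^2(1+3\rho)\Theta/2$ by $\eta\tau/2$. The quotient is the DP term of~\eqref{eq:main}, so $\eta\tau^2$ in~\eqref{eq:printed} should read $\eta L\tau$.
\item[$\bullet$] \textbf{Leading constant.} The proof in~\cite{Wei} discards a drift term on the ground that $\eta^3L^2\ll1$. The negative terms available there absorb it when $\rho+\frac32\rho^2(1-\frac1\tau)\leq1$. This condition forces $\rho\leq2/3$ or $\tau=1$, so \textbf{Theorem~\ref{thm}} has $c=2$ on all of that range.
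\item[$\bullet$] \textbf{Sparsification term.} The proof in~\cite{Wei} applies the identity $\E\Vert\bM_i^t\by\Vert^2=s_i^t\Vert\by\Vert^2$ to local gradients, although these depend on $\bM_i^t$ after the first step. We apply it only to $\nabla F(\bw^t)$, which is determined before the mask. This closes the gap and removes the factor $3$.
\end{itemize}
For completeness, we also record conditions under which~\eqref{eq:printed} holds literally.

\begin{proposition}\label{prop:literal}
Under \textbf{Assumption~\ref{ass}}, inequality~\eqref{eq:printed} holds if $\rho\leq2/3$ and $L\leq\tau$. It also holds if $\rho\leq1/2$ and $L\leq\tau^2/4$.
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:literal}.
\end{proof}

\section{Counterexamples}\label{sec:counter}
In this section, we show that~\eqref{eq:printed} requires a restriction on $\rho$ and a restriction on $L$.

\begin{proposition}\label{prop:false}
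Inequality~\eqref{eq:printed} fails on one-dimensional instances that satisfy \textbf{Assumption~\ref{ass}}, with $T=1$ and $r=0$, in each of the following cases:
\begin{enumerate}
\item[\emph{1)}] $L=1$, $\tau=60$, $\eta=1/80$ and $\Theta=0$, so that $\rho=3/4$;
\item[\emph{2)}] any $\tau\geq1$, $L\geq30\tau^2$, $0<\eta<1/(L\tau)$ and $\Theta>0$, with Gaussian noise.
\end{enumerate}
\end{proposition}
\begin{proof}
The instances are constructed in Appendix~\ref{app:false}.
\end{proof}

By case 1), the threshold $2/3$ in \textbf{Theorem~\ref{thm}} cannot be raised to $3/4$, even though $\eta^3L^2<2\cdot10^{-6}$ there. By case 2), the condition $L\leq\tau^2/4$ in \textbf{Proposition~\ref{prop:literal}} is optimal up to a constant, however small the learning rate is.

\section{Conclusions}\label{sec:concl}
We have given a short proof of the corrected DP-SparFL bound for all $\eta L\tau\leq1$, by working with one client and one fixed mask. We have also shown that the printed bound needs both corrections. For a given $\Theta$, neither correction involves the retention rates, so the scheduling objective that~\cite{Wei} extracts from the sparsification term is unchanged. We have not determined the exact threshold for $c=2$, which lies between $2/3$ and $3/4$, or the best constant beyond it.

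\appendix
\subsection{Proof of the Convergence Bound}\label{app:main}
Let $\lambda=c/2-1\in\{0,1\}$. Fix a round $t$ and write $\bw=\bw^t$. In Steps 1 and 2, $\E$ is conditional on the past, the schedule and the masks of this round. \textbf{Assumption~\ref{ass}} makes $F$ an $L$-smooth function with $\Vert\nabla F\Vert\leq G$, and all expectations below are finite.

\emph{Step 1: Reduction to one client.} With $Q$ as in~\eqref{eq:Q}, the function $H=Q+\lambda F$ is convex and satisfies $H\geq(1+\lambda)F$, with equality at $\bw$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
(1+\lambda)\big(F(\bw^{t+1})-F(\bw)\big)\leq\sum_{i\in\mathcal S^t}p_i^t\big(H(\bw_i^{t,\tau})-H(\bw)\big).
\end{equation}

\emph{Step 2: One client with a fixed mask.} Fix $i\in\mathcal S^t$, and write $\bM=\bM_i^t$, $\bx_\ell=\bw_i^{t,\ell}$, $\bu_\ell=\bM\nabla F_i(\bx_\ell)$ and $B=\frac1\tau\sum_{\ell<\tau}\E\Vert\bu_\ell\Vert^2$. The step $\bx_{\ell+1}-\bx_\ell$ is $-\eta\bu_\ell$ plus conditionally centered noise. This fact and the Cauchy-Schwarz inequality give, in turn,
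\begin{equation}\label{eq:steps}
\sum_{\ell<\tau}\E\Vert\bx_{\ell+1}-\bx_\ell\Vert^2\leq\eta^2\tau(B+\Theta),\qquad
\E\Vert\bx_\ell-\bw\Vert^2\leq\ell\,\eta^2\tau(B+\Theta)\quad(\ell\leq\tau).
\end{equation}
For every point $\by$, we have $\Vert\bM\nabla F(\by)-\bu_\ell\Vert\leq\Vert\nabla F(\by)-\nabla F_i(\bx_\ell)\Vert\leq\sqrt{\varepsilon_i}+L\Vert\by-\bx_\ell\Vert$. Squaring and using $\bM\bu_\ell=\bu_\ell$, we get
\begin{equation}\label{eq:key}
-2\langle\nabla F(\by),\bu_\ell\rangle\leq\big(\sqrt{\varepsilon_i}+L\Vert\by-\bx_\ell\Vert\big)^2-\Vert\bM\nabla F(\by)\Vert^2-\Vert\bu_\ell\Vert^2 .
\end{equation}
Take $\by=\bw$. Using~\eqref{eq:steps} and $(\alpha+\beta)^2\leq(3-\lambda)\alpha^2+\frac{3+\lambda}{2}\beta^2$, we obtain
\begin{equation}\label{eq:Qbound}
\begin{aligned}
\frac{2}{\eta\tau}\E\big[Q(\bx_\tau)-Q(\bw)\big]
&=-\frac2\tau\sum_{\ell<\tau}\E\langle\nabla F(\bw),\bu_\ell\rangle+\frac{L}{\eta\tau}\E\Vert\bx_\tau-\bw\Vert^2\\
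&\leq-\Vert\bM\nabla F(\bw)\Vert^2+(3-\lambda)\varepsilon_i-B+\kappa(B+\Theta),
\end{aligned}
\end{equation}
where $\kappa=\rho+\frac{3+\lambda}{4}\rho^2(1-\frac1\tau)$. We claim that
\begin{equation}\label{eq:client}
\frac{2}{\eta\tau}\E\big[H(\bx_\tau)-H(\bw)\big]\leq-\Vert\bM\nabla F(\bw)\Vert^2+3\varepsilon_i+\rho(1+3\rho)\Theta .
\end{equation}
If $\lambda=0$, this follows from~\eqref{eq:Qbound}, because $\rho\leq2/3$ or $\tau=1$ gives $\kappa\leq\min\{1,\rho(1+3\rho)\}$. If $\lambda=1$, bound each $F(\bx_{\ell+1})$ by the quadratic model of $F$ at $\bx_\ell$. Then~\eqref{eq:steps} and~\eqref{eq:key} with $\by=\bx_\ell$ give
\begin{equation*}
\frac{2}{\eta\tau}\E\big[F(\bx_\tau)-F(\bw)\big]
\leq-\frac2\tau\sum_{\ell<\tau}\E\langle\nabla F(\bx_\ell),\bu_\ell\rangle+\frac\rho\tau(B+\Theta)
\leq\varepsilon_i-B+\frac\rho\tau(B+\Theta).
\end{equation*}
Adding this to~\eqref{eq:Qbound} proves~\eqref{eq:client}, because $\kappa+\rho/\tau\leq2\rho\leq\min\{2,\rho(1+3\rho)\}$ for $2/3<\rho\leq1$.

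\emph{Step 3: Averaging.} The mean of $\Vert\bM_i^t\nabla F(\bw^t)\Vert^2$ over the mask is $s_i^t\Vert\nabla F(\bw^t)\Vert^2$, coordinate by coordinate. Inserting~\eqref{eq:client} into~\eqref{eq:jensen} and taking total expectations, we arrive at
\begin{equation}\label{eq:round}
\E\sum_{i\in\mathcal S^t}p_i^t\big(s_i^t\Vert\nabla F(\bw^t)\Vert^2-3\varepsilon_i\big)
\leq\frac{c}{\eta\tau}\E\big[F(\bw^t)-F(\bw^{t+1})\big]+\rho(1+3\rho)\Theta .
\end{equation}
Since $s_i^t\Vert\nabla F(\bw^t)\Vert^2\geq\Vert\nabla F(\bw^t)\Vert^2-(1-s_i^t)G^2$, averaging over $t$ gives~\eqref{eq:main}. $\hfill\square$

\subsection{Validity of the Printed Bound}\label{app:literal}
The first claim follows from \textbf{Theorem~\ref{thm}}, since $L\leq\tau$ gives $\rho\leq\eta\tau^2$.

For the second claim, we use the notation of Appendix~\ref{app:main} with $\lambda=0$. Noise vectors of different steps are orthogonal in mean square, so Minkowski's inequality gives
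\begin{equation*}
\big(\E\Vert\bx_\ell-\bw\Vert^2\big)^{1/2}\leq\eta\sqrt{\ell\tau B}+\eta\sqrt{\ell\Theta}.
\end{equation*}
Hence,~\eqref{eq:Qbound} holds with $(\sqrt B+\sqrt{\Theta/\tau})^2$ in place of $B+\Theta$. For $\rho\leq1/2$, we have $0<\kappa\leq11/16$. The inequality $(\alpha+\beta)^2\leq\alpha^2/\kappa+\beta^2/(1-\kappa)$ then yields
\begin{equation*}
-B+\kappa\big(\sqrt B+\sqrt{\Theta/\tau}\big)^2\leq\frac{\kappa}{1-\kappa}\cdot\frac\Theta\tau\leq4\eta L(1+3\rho)\Theta\leq\eta\tau^2(1+3\rho)\Theta .
\end{equation*}
With this noise term in~\eqref{eq:client}, Step 3 gives~\eqref{eq:printed}. $\hfill\square$

\subsection{Construction of the Counterexamples}\label{app:false}
Let $h_R(w)=Lw^2/2$ for $|w|\leq R$, and $h_R(w)=LR|w|-LR^2/2$ otherwise. This function is nonnegative and $L$-smooth, and its derivative is bounded. In both cases, $T=1$ and all retention rates equal $1$.

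\emph{Case 1).} Take two clients of equal weight with $F_1(w)=h_8(w)-w$ and $F_2(w)=h_8(w)+w$. Then $F=h_8$ and $\varepsilon_1=\varepsilon_2=\varepsilon=1$. Start at $w^0=8$ and schedule client $1$. Its iterates stay in $[1,8]$, and each step multiplies $w-1$ by $79/80$. Since $(79/80)^{60}>0.47$, we have $4.29<w^1<8$. The left-hand side of~\eqref{eq:printed} is $64$, whereas its right-hand side is
\begin{equation*}
\tfrac43\big(64-(w^1)^2\big)+3<\tfrac43(64-18.4)+3=63.8 .
\end{equation*}

\emph{Case 2).} Take one client with $F=h_R$, $\varepsilon=0$, $w^0=0$ and independent noises $n_\ell\sim\mathcal N(0,\Theta)$. The left-hand side of~\eqref{eq:printed} is $0$. For each noise realization, the iterates stay in $[-R,R]$ once $R$ is large, and then $w^1=-\eta\sum_{k<\tau}(1-\eta L)^kn_{\tau-1-k}$. Moreover, $\eta L<1/\tau$ gives $(1-\eta L)^k\geq e^{-1}$ for $k<\tau$. By Fatou's lemma and $L\geq30\tau^2$,
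\begin{equation*}
\liminf_{R\to\infty}\frac{2\,\E h_R(w^1)}{\eta\tau}\geq\frac{\eta L\Theta}{\tau}\sum_{k<\tau}(1-\eta L)^{2k}\geq\frac{\eta L\Theta}{e^2}>4\eta\tau^2\Theta>\eta\tau^2(1+3\rho)\Theta .
\end{equation*}
Thus, the right-hand side of~\eqref{eq:printed} is negative for large $R$. $\hfill\square$

\end{document}
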